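\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of Liquidity for Bandit Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A bandit market maker learns which overround to charge on top of a fixed cost function. We compare its guaranteed profit with what the best fixed overround would have earned from the same traders. The cost function is the logarithmic market scoring rule with liquidity $b$, and the overround lies in a fixed interval $[1,A]$. The traders are myopic, risk neutral and chosen in advance, with a total budget of at most one in each of $T$ periods. For $n\ge3$ outcomes, large $T$ and $1\le b\le cT$, with $c$ depending only on $A$, we show that every such market maker has worst-case regret $\Omega(b^{1/3}T^{2/3}/\log(T/b))$. One trader per period suffices when $b\ge T^{1/4}\log^2T$. We also give a market maker with regret $O(b^{1/3}T^{2/3}\log^3(2T/b))+b\log n$. For fixed $n\ge3$ the lower bound is therefore tight up to logarithmic factors.
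\end{abstract}

\section{Introduction}

We determine how well a market maker can learn its overround when its past prices affect its present position. Della Penna and Reid \cite{DR} proposed multiplying a cost function by a factor $a\in[1,A]$ and letting a bandit algorithm choose $a$. Under a smoothness assumption on trades, they bound the regret by $O(T^{2/3}\log^{1/3}T)$.

There are two ways to compare such a market maker with a fixed overround:
\begin{enumerate}
\item evaluate the fixed overround, one period at a time, at the positions the learner actually reached;
\item run it from the start as a separate market facing the same traders.
\end{enumerate}
The bandit guarantee used in \cite{DR} is of the first kind. The simulations there make the second comparison, which measures the money lost by not knowing the right overround. We study the second, with the cost function and the kind of traders used in those simulations: the logarithmic market scoring rule (LMSR) with liquidity $b$, and traders who buy optimally given a belief and a budget. We take them to be risk neutral and fixed in advance, with a total budget of at most one per period.

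For any fixed number $n\ge3$ of outcomes and $1\le b\le cT$, the minimax regret turns out to be
\[
 b^{1/3}T^{2/3}
\]
up to logarithmic factors (Theorems~\ref{thm:lower} and~\ref{thm:upper}). At fixed liquidity, then, the exponent $2/3$ survives the stronger comparison, needs no smoothness assumption, and cannot be lowered. It does not survive in a deep market. The choice $b=\sqrt T$ balances the worst-case loss, of order $b$, against the total price impact, of order $T/b$. At this liquidity every way of choosing the overround can be made to lose $T^{5/6-o(1)}$, even with one unit-budget trader per period.

\subsection{Examples}

Two informal examples show what drives the proofs.

Suppose that most traders are dealers who buy outcomes 2 and 3 whenever their prices fall below $0.495$. With overround $a$, the price of outcome 1 settles at $a-0.99$. Raising $a$ from $1.02$ to $1.07$ lifts that price by about five percent at once. Eventually it lifts it from $0.03$ to $0.08$, but only after a volume of order $b$ has traded. If the prices in between are unprofitable, each change of mind costs order $b$. The lower bound combines this with beliefs that hide the demand at either price from a market maker quoting the other.

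Now suppose that nobody wants outcome 3, whose price is $d$. The other two prices sum to $a-d$, and traders who disagree about those outcomes trade as long as this sum is low enough. Meanwhile $d$ falls by a factor $e$ for each $b$ units of volume. Given enough traders, two markets that start from $d$ and $d/2$ can differ in volume by order $b$, however small $d$ is. So a small difference in prices need not have a small cost, and it need not fade with time. The upper bound has to deal with both problems.

\section{Related Literature}

The LMSR is due to Hanson \cite{Hanson}, and budget-limited trade in cost function markets is studied by Devanur et al.\ \cite{DDHP}. Our comparison is an instance of the policy regret of Arora, Dekel and Tewari \cite{ADT}. For posted prices without any state, the exponent $2/3$ goes back to Kleinberg and Leighton \cite{KL}.

Abernethy and Kale \cite{AK} compete with stateful spread-based market makers when the price path is observed, so that each competitor can be simulated. Cesa-Bianchi et al.\ \cite{CCCFP} obtain tight rates under partial feedback for a market maker that clears its position in every round. Order book feedback is studied in \cite{MR,VSM}. Nueve et al.\ \cite{NNFW} learn the liquidity of a cost function, with regret measured on a signal that combines slippage and liability. We know of no earlier bounds for the problem considered here.

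The closest results concern patient buyers. Feldman et al.\ \cite{FKLMZ} prove a pricing lower bound by reduction from the bandits with switching costs of Dekel et al.\ \cite{DDKP}. Koren, Livni and Mansour \cite{KLM} obtain regret $\tilde O(\tau^{1/3}T^{2/3})$ for buyers who wait at most $\tau$ periods. Our lower bound also reduces from \cite{DDKP}, and our algorithm borrows from \cite{KLM} the idea of resampling the coarse levels of a tree of prices less often than the fine ones. Their bounded waiting time has no counterpart here: a position can affect trade after an arbitrarily long delay.

Catching up with a stateful competitor is called chasing by Emek et al.\ \cite{ELNS}, and Lemma~\ref{lem:catch} is a guarantee of that kind. Lemma~\ref{lem:contract} is in the spirit of the observation of Crandall and Tartar \cite{CT} that maps preserving order and mass are nonexpansive in $\ell_1$.

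\section{Framework}

There are $n$ outcomes and $T$ periods. We fix $A>1$, and all implicit constants depend only on $A$. For nonnegative vectors, $|u|$ is the sum of the coordinates and $u\vee u'$ is the coordinatewise maximum. The \emph{excess} of $u$ over $u'$ is $\ex(u,u')=\sum_i(u_i-u_i')_+$. It satisfies the triangle inequality and
\begin{equation}\label{eq:ex}
 \ex(u,u')-\ex(u',u)=|u|-|u'|.
\end{equation}

\subsection{Cost functions and traders}

The base function is $C(q)=b\log\sum_ie^{q_i/b}$, with fair prices $p=\nabla C(q)$. The position $q$ starts at $0$. As in the simulations of \cite{DR}, it is not confined to a bounded set.

In period $t$ the market maker chooses an overround $a_t\in[1,A]$, so that the quoted prices are $y=a_tp$. A finite sequence of traders then arrives. Each has a belief $\theta$, which is a probability vector, and a budget $w$. The budgets in a period sum to at most one. At overround $a$, a trader buys the bundle $s\ge0$ that maximises
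\[
 \inner{\theta}{s}-a[C(q+s)-C(q)]\quad\text{subject to}\quad a[C(q+s)-C(q)]\le w.
\]
The traders are fixed before play. The market maker knows $T$, may randomise, and sees every trade. It does not see beliefs.

\subsubsection{Profit and regret}

The \emph{volume} of a trade is $C(q+s)-C(q)$. Let $V_t\le1$ be the volume of period $t$, and call $r_t=(a_t-1)V_t\in[0,1]$ its \emph{fee income}. If the final position is $q$, the guaranteed profit is $\Pi=\sum_ta_tV_t-\max_iq_i$. Since $0\le C(q)-\max_iq_i\le b\log n=C(0)$,
\begin{equation}\label{eq:fees}
 \sum_tr_t-b\log n\le\Pi\le\sum_tr_t.
\end{equation}
Let $\Pi(a)$ be the guaranteed profit of the market that uses $a$ throughout against the same traders. The \emph{regret} is $\sup_{a\in[1,A]}\Pi(a)-\EE\Pi$.

\subsubsection{Optimal trades}

Let $u$ be any positive multiple of $p$, and let $\nu$ be the largest number such that
\begin{equation}\label{eq:nu}
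 a\nu\le|u\vee\nu\theta|\le e^{w/(ab)}|u|.
\end{equation}
Each inequality holds on an interval of values $\nu\ge0$ starting at $0$. Put $u'=u\vee\nu\theta$ and $s_i=b\log(u_i'/u_i)$. This trade has volume $V=b\log(|u'|/|u|)$ and leads to quoted prices
\begin{equation}\label{eq:update}
 y'=\lambda y\vee\kappa\theta,\qquad
 \lambda=e^{-V/b}\ge e^{-w/(ab)},\qquad \kappa=a\nu/|u'|\le1.
\end{equation}
Every outcome bought has $y_i'=\kappa\theta_i$, and so maximises $\theta_i/p_i'$. If $\kappa<1$, the whole budget is spent. These are the optimality conditions of the trader's concave problem, with multiplier $1/\kappa-1$, so $s$ is optimal. As $C$ is strictly convex except along $\ones$, the optimum is unique for $a>1$. For $a=1$ it is unique up to a riskless bundle, and we break the tie by \eqref{eq:nu}.

\subsection{Comparing two markets}

Markets facing the same traders approach each other at a rate set by volume.

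\begin{lemma}\label{lem:contract}
Let one trader meet two markets with quoted prices $y$ and $z$, where $|y|\le|z|$, and trade volumes $V_y$ and $V_z$. Then
\[
 \ex(y',z')\le e^{-\max(V_y,V_z)/b}\ex(y,z).
\]
If $y\le z$, then $y'\le z'$ and $V_y\ge V_z$.
\end{lemma}

\begin{proof}
Write $a=|y|$ and $\bar a=|z|$, and use subscripts for the quantities in \eqref{eq:update}.

Suppose first that $\lambda_z<\lambda_y$. Then $\lambda_y>e^{-w/(\bar ab)}\ge e^{-w/(ab)}$, so $\kappa_y=1\ge\kappa_z$. Hence
\begin{equation}\label{eq:caseone}
 \ex(z',y')\le\ex(\lambda_zz,\lambda_yy)\le\lambda_z\ex(z,y),
\end{equation}
and \eqref{eq:ex} gives $\ex(y',z')\le\lambda_z\ex(y,z)$.

Now let $\lambda_y\le\lambda_z$, so that $\ex(\lambda_yy,\lambda_zz)\le\lambda_y\ex(y,z)$. If $\kappa_y\le\kappa_z$, then $\ex(y',z')\le\ex(\lambda_yy,\lambda_zz)$ and we are done. Otherwise $\kappa_z<1$, so $\lambda_z=e^{-w/(\bar ab)}$, and also $\ex(z',y')\le\ex(\lambda_zz,\lambda_yy)$. Applying \eqref{eq:ex} to both sides gives
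\[
 \ex(y',z')\le\lambda_y\ex(y,z)+a(1-\lambda_y)-\bar a(1-\lambda_z).
\]
The last two terms sum to at most zero, because $x(1-e^{-w/(xb)})$ is nondecreasing in $x$.

Finally, let $y\le z$. The inequality just proved gives $y'\le z'$. If $V_z>V_y$, then \eqref{eq:caseone} reads $\bar a-a\le\lambda_z(\bar a-a)$ with $\lambda_z<1$. This forces $y=z$, a contradiction. \qed
\end{proof}

By \eqref{eq:ex}, trading never increases the excess in either direction. The lemma also shows that the prices $y^a$ of the fixed-overround markets are nondecreasing in $a$ at all times, and that their volumes are nonincreasing in $a$.

The next lemma says that a temporary discount makes up for starting at the wrong position.

\begin{lemma}\label{lem:catch}
Two markets start from fair prices $p$ and $\hat p$ and face the same traders. Let $V$ and $\hat V$ be their cumulative volumes, let $k\ge1$, and let $\phi\ge\ex(p,k\hat p)$. Suppose that the first has fixed overround $a$, and that the second quotes each trader an overround
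\[
 \alpha\le a\bigl(1-\phi e^{-\hat V/b}/k\bigr),
\]
with $\hat V$ evaluated on her arrival. Then $V\le\hat V+b\log(k+\phi)$ at all times.
\end{lemma}

\begin{proof}
Start from $u=p$ and $\hat u=k\hat p$ and update both by \eqref{eq:nu}. Then $|u|=e^{V/b}$ and $|\hat u|=ke^{\hat V/b}$, so it suffices to maintain $\ex(u,\hat u)\le\phi$. The hypothesis implies $\alpha(|\hat u|+\phi)\le a|\hat u|$.

Consider one trader. If $\nu\le\hat\nu$, the excess does not increase. Suppose $\nu>\hat\nu$. We have
\[
 \alpha\nu\le\frac\alpha a|u\vee\nu\theta|
 \le\frac\alpha a\bigl(|\hat u\vee\nu\theta|+\phi\bigr)\le|\hat u\vee\nu\theta|,
\]
so it is the budget that limits $\hat\nu$. By convexity of the exponential and $|u|\le|\hat u|+\phi$,
\[
 |\hat u'|-|\hat u|=|\hat u|\bigl(e^{w/(\alpha b)}-1\bigr)
 \ge\frac a\alpha|\hat u|\bigl(e^{w/(ab)}-1\bigr)\ge|u'|-|u|.
\]
Also $\ex(\hat u',u')\le\ex(\hat u,u)$, since $\hat\nu<\nu$. By \eqref{eq:ex} these two facts give $\ex(u',\hat u')\le\ex(u,\hat u)$. \qed
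\end{proof}

\section{Limits of Bandit Market Making}

We first recall a hard bandit problem. We then build traders for whom any good market maker would solve it.

\subsection{Bandits with switching costs}

In each of $N$ rounds a player picks an arm $i_k\in\{1,2\}$ and sees only its reward $g_k(i_k)\in[0,1]$. Let $\sigma$ be the number of $k<N$ with $i_{k+1}\ne i_k$. The following is the two-armed case of Theorem~2 of \cite{DDKP}, written for rewards and without their charge for the first round.

\begin{theorem}[\cite{DDKP}]\label{thm:ddkp}
For $N\ge6$ and any randomised player there is a fixed reward sequence with
\[
 \max_i\sum_kg_k(i)-\EE\Bigl[\sum_kg_k(i_k)-\sigma\Bigr]\ge\frac{N^{2/3}}{100\log_2N}-1.
\]
\end{theorem}

\subsection{The traders}\label{sec:traders}

Until Theorem~\ref{thm:lower} we assume that $T$ is large and $T^{1/4}\log^2T\le b\le T$. One trader with unit budget arrives in each period.

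Split the $n\ge3$ outcomes into three groups, the second and third of size $\lfloor n/3\rfloor$. All beliefs will be uniform within groups. By \eqref{eq:nu}, $q$ is then constant on each group, and the total prices of the groups evolve as in a three-outcome market. We therefore speak of outcomes 1, 2 and 3. Initially $p_2=p_3\in[1/5,1/3]$.

Set
\[
 m=\frac{\min\{A-1,\,0.08\}}{8A},\quad \rho=\frac m{50},\quad \gamma=\frac1{48A},\quad
 \zeta=\frac{3\log T}m,\quad \beta=e^{1/(mb)}.
\]
Note that $\zeta/b\to0$ and $\beta\to1$ as $T\to\infty$. A \emph{dealer} has belief $\mu$, and a \emph{customer} of value $v$ has belief $\theta$, where
\[
 \mu=\Bigl(m,\frac{1-m}2,\frac{1-m}2\Bigr),\qquad
 \theta=\Bigl(v,\ \frac12-\frac{3m}4,\ \frac12+\frac{3m}4-v\Bigr).
\]
The possible values are $(v_1,v_2,v_3,v_4)=(2m,3m,6Am,8Am)$. All customers have $\theta_2=\mu_2-m/4$ and $\theta_3\le\theta_2-m/2$.

Each period has a parameter $g\in[0,1]^2$, fixed in advance, and its trader is drawn independently. Let $f(v)=1-m/v$ and
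\[
 (G_1,G_2,G_3,G_4)=\bigl(1,\ 1+\gamma+\gamma g(1),\ 1,\ 1+\gamma+\gamma g(2)\bigr).
\]
The trader is a customer of value at least $v_j$ with probability $\rho G_j/f(v_j)$, and a dealer with probability $1-2\rho$. This defines a distribution, because $G_j/f(v_j)$ is nonincreasing in $j$. Indeed, the first term is $2$, the second lies in $[3/2,2]$, the third is at most $6/5$, and $(1+\frac1{24A})(1-\frac1{6A})\le1-\frac1{8A}$.

Thus $g(1)$ only moves probability between $v_1$ and $v_2$, while $g(2)$ only moves it between $v_3$ and $v_4$.

Let $\xi$ be $1/m$ for a customer and $-1$ for a dealer. Then $\EE e^{m\xi}\le2\rho e+e^{-m}\le1-m/4$, so
\begin{equation}\label{eq:drift}
 \EE e^{m(x+\xi)_+}\le(1-m/4)e^{mx}+1\qquad(x\ge0).
\end{equation}

\subsection{What the market maker can see and earn}

A fair price rises only when its outcome is bought, and then ends at or below the buyer's belief. So under any market maker $p_2,p_3\le\mu_2$ and $m\le p_1\le3/5$.

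Call a position \emph{balanced} if $Z=q_2-q_3$ lies in $[0,\zeta]$. There $p_2\ge p_3\ge1/6$. Whenever all $p_i\ge m$, a trader buys at most $1/m$ shares and changes each price by a factor between $1/\beta$ and $\beta$. In a balanced position $p_2'/p_3'=1+o(1)$, so $\theta_3/p_3'<\theta_2/p_2'$ and no customer buys outcome 3.

\begin{lemma}\label{lem:balance}
For any market maker, all positions are balanced with probability at least $1-2/T^2$.
\end{lemma}

\begin{proof}
Consider a balanced position. A customer leaves $Z\le Z'\le Z+1/m$. A dealer leaves $0\le Z'\le Z$, by \eqref{eq:update} and $\mu_2=\mu_3$.

If $y_2>\mu_2-m/8$, then $y_2'>\theta_2$, no customer buys outcome 2, and $Z'\le Z$.

Otherwise $y_2'<\mu_2$, so a dealer has $\kappa<1$ and spends her budget. She does not buy outcome 1, since $y_1'\ge m>\kappa m$. Either she buys outcome 2, which gives $Z'=0$, or she buys at least one share of outcome 3 and nothing else. Hence $Z'\le(Z+\xi)_+$.

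In both cases $e^{mZ}$ grows by at most one in expectation, by \eqref{eq:drift}. Stop at the first unbalanced position. Markov's inequality bounds the probability of reaching one by $(T+1)e^{-m\zeta}\le2/T^2$. \qed
\end{proof}

Let $X$ be the trader's payment minus $\inner\mu s$. Since $\max_iq_i\ge\inner\mu q$, we have $\Pi\le\sum_tX_t$.

\begin{lemma}\label{lem:period}
Fix a balanced position and any overround in $[1,A]$.
\begin{enumerate}
\item If $p_1<5m$, the law of the trade does not depend on $g(2)$, and $\EE X\le\rho G_2+O(1/b)$.
\item If $p_1>4m$, the law of the trade does not depend on $g(1)$, and $\EE X\le\rho G_4+O(1/b)$.
\item If both hold, then $\EE X\le\rho+O(1/b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_1<5m$ and $v\in\{v_3,v_4\}$. Then $y_1'<5Am\beta<v$, so the customer spends her budget. Since $p_2\ge0.475$, we have $v/p_1'>1.2/\beta>1.06\beta>\theta_2/p_2'$, so she spends it all on outcome 1. The two values give the same trade.

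Let $p_1>4m$ and $v\in\{v_1,v_2\}$. Then $y_1'>v$, so the customer buys only outcome 2, if anything. She solves a strictly concave problem in $s_2$ that does not involve $v$. Again the two values give the same trade.

By convexity the payment lies between $\inner ys$ and $\inner{y'}s$. Outcomes that are bought end at or below the buyer's belief. Hence $X\le0$ for a dealer, and for a customer
\[
 X\le(y_1'-m)s_1\le(\beta-m/y_1)\,\ones[v\ge y_1/\beta].
\]
If $y_1/\beta>v_4$, then $X\le0$. Otherwise let $v_j$ be the least value that is at least $y_1/\beta$. Then $\beta-m/y_1\le f(v_j)+O(1/b)$, so $\EE X\le\rho G_j+O(1/b)$. Finally, $p_1<5m$ forces $j\le3$, and $p_1>4m$ forces $j\ge3$. \qed
\end{proof}

Fixed overrounds nearly attain the first two bounds. Write $G_{j,t}$ for $G_j$ in period $t$.

\begin{lemma}\label{lem:fixed}
For $j\in\{2,4\}$ there is an $a\in[1,A]$ with
\[
 \EE\Pi(a)\ge\rho\sum_tG_{j,t}-O\bigl(b+(T\log T)/b\bigr).
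\]
\end{lemma}

\begin{proof}
Put $\bar v=v_je^{-2\zeta/b}>m$ and $a=1-m+\bar v\le\min\{A,1.08\}$. The quoted prices $y_2,y_3$ start below $\mu_2$ and never exceed it. Thus $y_1\ge\bar v$, and $W=ab\log(y_1/\bar v)$ is nonnegative. Initially $W=O(b)$.

A dealer does not buy outcome 1. Either $\kappa=1$, so that $y_2'=y_3'=\mu_2$ and $W'=0$, or she spends her budget and $W'=W-1$. A customer raises $W$ by at most $as_1\le1/p_1\le1/m$. So $W'\le(W+\xi)_+$. By \eqref{eq:drift}, in every period after the first $O(b)$ we have $\EE e^{mW}\le1+4/m$, and therefore $\Pr(W>\zeta)=O(T^{-3})$.

When $W\le\zeta$, we have $y_1\le v_je^{-\zeta/b}$ and $y_2,y_3\ge\mu_2-(y_1-\bar v)=\mu_2-o(1)$. A customer then buys neither 2 nor 3, and $y_1'\le\beta y_1<v_j$. If her value is at least $v_j$, she spends her budget on at least $1/v_j$ shares of outcome 1. Hence the final position satisfies
\[
 \EE q_1\ge\sum_t\frac{\rho G_{j,t}}{v_jf(v_j)}-O(b).
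\]
All initial prices are at least $1/5$, so the total volume is at least $\max_iq_i-b\log5$. Thus $\Pi(a)\ge(a-1)q_1-O(b)$. The claim follows from $(a-1)/v_j=f(v_j)-O(\zeta/b)$. \qed
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
For every $A>1$ there are $c>0$ and $T_0$ with the following property. Let $n\ge3$, $T\ge T_0$ and $1\le b\le cT$. For every randomised choice of overrounds in $[1,A]$ there is a fixed sequence of traders on which the regret is at least
\[
 c\,\frac{b^{1/3}T^{2/3}}{\log(T/b)}.
\]
If $b\ge T^{1/4}\log^2T$, the sequence has one unit-budget trader per period.
\end{theorem}

\begin{proof}
First let $b\ge T^{1/4}\log^2T$. Put $B=\lfloor mb/10\rfloor$ and $N=\lfloor T/B\rfloor$. Given bandit rewards $g_1,\dots,g_N$, draw the traders in the $k$th run of $B$ periods with parameter $g_k$. Use parameter $0$ in the fewer than $B$ remaining periods.

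Set $i_k=1$ if $p_1\le4.5m$ at the start of run $k$, and $i_k=2$ otherwise. While positions are balanced, any two values of $p_1$ within a run, endpoints included, differ by a factor of at most $e^{1/10}<10/9$. So $i_k=1$ implies $p_1<5m$ throughout run $k$, and $i_k=2$ implies $p_1>4m$. If $i_{k+1}\ne i_k$, both inequalities hold throughout run $k$.

Define a bandit player that simulates the market maker. In round $k$ it pulls the arm $i_k$ given by the simulated position. It then simulates $B$ periods with both entries of the parameter equal to the observed reward. By Lemma~\ref{lem:period}, the simulated and real trades have the same law up to the first unbalanced position. By Lemma~\ref{lem:balance}, they can be coupled to agree throughout with probability at least $1-2/T^2$. Choose the rewards that Theorem~\ref{thm:ddkp} gives for this player.

We sum Lemma~\ref{lem:period} over the periods, using its third part in each run that precedes a switch. On the exceptional event we use $X\le1$. This gives
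\[
 \EE\Pi\le\rho(1+\gamma)BN+\rho\gamma B\,\EE\Bigl[\sum_kg_k(i_k)-\sigma\Bigr]+O(b+T/b).
\]
By Lemma~\ref{lem:fixed} and Theorem~\ref{thm:ddkp}, some fixed $a$ satisfies
\[
 \EE\Pi(a)-\EE\Pi\ge\rho\gamma B\frac{N^{2/3}}{100\log_2N}-O\bigl(b+(T\log T)/b\bigr).
\]
The main term is $\Omega(b^{1/3}T^{2/3}/\log(T/b))$. Relative to it, the two errors are $O((b/T)^{2/3}\log(T/b))$ and $O(\log^{-2/3}T)$. They are absorbed when $c$ is small and $T_0$ is large. Some realisation of the traders gives at least the average regret.

For smaller $b\ge1$, let $T$ traders with budget $1/T$ arrive in each period. Multiplying all money and shares by $T$ gives a market with liquidity $bT$ and $T^2$ unit-budget traders. The first case applies to it, even if the overround may change after every trader. Dividing the resulting bound by $T$ proves the claim. \qed
\end{proof}

The factor $b^{1/3}$ is invisible to the first comparison in the introduction. At a given position, Lemma~\ref{lem:contract} shows that rounding $a$ down by $\eps$ costs at most $\eps$ in fee income. So Exp3 \cite{ACFS} on a grid of about $T^{1/3}$ overrounds, rewarded with fee income, has regret $\tilde O(T^{2/3})$ in that sense for every $b$.

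\section{A Matching Market Maker}

We now show that Theorem~\ref{thm:lower} is tight up to logarithmic factors for fixed $n$. Our market maker makes large changes of overround rarely. It opens each change with a discount, and measures the length of the discount in volume.

\subsection{The algorithm}

Let $1\le b\le T$, and set
\[
 H=\lceil\tfrac13\log_2(2T/b)\rceil,\quad L=2^H\lceil b\rceil,\quad
 \delta_h=(A-1)2^{-h},\quad \eps=\delta_H,
\]
\[
 \Lambda=1+\log(A/\eps),\qquad D_h=(2(H-h)+1)\delta_h.
\]
Then $Ae^{-\Lambda}\le\eps$, $D_H=\eps$ and $D_h=2D_{h+1}+2\delta_h$.

Time is divided into $N=\lceil T/L\rceil$ epochs of $L$ periods, the last padded with empty periods. For $0\le h\le H$, halving an epoch $h$ times gives the \emph{blocks} of depth $h$. Halving $[1,A]$ in the same way gives the \emph{cells} of depth $h$. Cells of depth $H$ are \emph{leaves}.

The market maker keeps a distribution $P$ on leaves, initially uniform. Write $P(J)$ for the mass of the leaves in a cell $J$. At the start of an epoch, each block $I$ is assigned a cell $J(I)$ of the same depth. The whole epoch gets $[1,A]$. Each half of $I$ independently gets a half $J$ of $J(I)$, with probability $P(J)/P(J(I))$.

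Let $x(I)$ be the left endpoint of $J(I)$. Each block also has an \emph{opening overround} $o(I)\le x(I)$, which is $1$ for the whole epoch. If $I$ has depth $h$, first half $I^-$ and second half $I^+$, then
\[
 o(I^-)=\max\{1,x(I)-\eps\},\qquad o(I^+)=\max\{1,x(I)-D_h\}.
\]
The market maker calls the following procedure $\mathrm{Run}(I)$ on the epoch.
\begin{enumerate}
\item Quote $o(I)$ until the volume of this step is at least $b\Lambda$.
\item Quote $x(I)$ until the volume of this step is at least $b\Lambda$. At depth $H$, quote it until $I$ ends.
\item At depths below $H$, call $\mathrm{Run}(I^-)$ and then $\mathrm{Run}(I^+)$.
\end{enumerate}
Volumes are checked at the ends of periods. A call is abandoned once its block has ended, so calls can be cut short, begin late or be skipped. Let $S(I)$ be the set of periods spent in steps 1 and 2 of $\mathrm{Run}(I)$. These sets partition the epoch.

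After the epoch, each leaf $J$ is given the estimated loss
\[
 \hat\ell(J)=\sum_{I:\,J(I)\supseteq J}\frac1{P(J(I))}\sum_{t\in S(I)}(1-r_t).
\]
Its mass is multiplied by $e^{-\eta\hat\ell(J)}$, where $\eta=1/((H+1)L\sqrt N)$, and $P$ is renormalised.

\subsection{Tracking a fixed overround}

Fix a leaf $J^*$ with right endpoint $a^*$. Stars denote quantities in the market with fixed overround $a^*$, and hats denote the learner's prices. A discount itself moves the position, so later discounts must be larger. The next lemma shows that the $D_h$ grow fast enough.

\begin{lemma}\label{lem:track}
Let $I$ have depth $h<H$, with $J(I)\supseteq J^*$. Then $a^*\ex(p^*,\hat p)$ is at most $a^*-x(I)+\eps$ when $\mathrm{Run}(I^-)$ begins, and at most $a^*-x(I)+D_h$ when $\mathrm{Run}(I^+)$ begins.
\end{lemma}

\begin{proof}
Write $x=x(I)$. The $D_h$ are decreasing and at least $\eps$. So every overround quoted in step 2 of $\mathrm{Run}(I)$, or anywhere in $\mathrm{Run}(I^-)$, lies in
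\begin{equation}\label{eq:range}
 [x-D_{h+1},\ x+\delta_h],
\end{equation}
and in particular is at least $o(I^+)$. This holds for every block of depth below $H$. For our block, $a^*$ also lies in \eqref{eq:range}.

Call an execution of step 1 or 2 \emph{full} if its volume is at least $b\Lambda$. Let $\alpha_0$ be the overround of the most recent full step, which is step 2 of $\mathrm{Run}(I)$ or a later one. Let $\alpha_1,\dots,\alpha_j$ be the overrounds of the nonempty steps since then. Each of these steps was cut short by the end of its block. The next step therefore opens the second half of a block whose first half contained it. Hence $\alpha_1\ge\dots\ge\alpha_j$.

At the end of the full step, Lemma~\ref{lem:contract} gives $\ex(y^{\alpha_0},\hat y)\le Ae^{-\Lambda}\le\eps$. The fixed-overround prices are ordered, so at that time
\[
 \ex(y^*,\hat y)\le(a^*-\alpha_0)_++\eps.
\]
Neither trading nor raising the learner's overround increases this excess. Lowering the overround by $d$ increases it by at most $d$. Resetting the overround to $a^*$ at the end turns the excess into $a^*\ex(p^*,\hat p)$. So this quantity is at most $\eps$ plus the total descent of the closed path
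\[
 a^*,\ \alpha_0,\ \alpha_1,\ \dots,\ \alpha_j,\ a^*.
\]
The total descent equals the total ascent.

When $\mathrm{Run}(I^-)$ begins, $j=0$ and $\alpha_0=x$, which gives the first claim. In general, the ascents from $a^*$ to $\alpha_0$ and, if $j\ge1$, from $\alpha_0$ to $\alpha_1$ total at most the length $D_{h+1}+\delta_h$ of \eqref{eq:range}. The only other ascent is the last, which is at most $a^*-x+D_{h+1}$. The second claim follows from $2D_{h+1}+\delta_h+\eps\le D_h$. \qed
\end{proof}

\begin{lemma}\label{lem:block}
If $I$ has depth $h$ and $J(I)\supseteq J^*$, then
\[
 \sum_{t\in S(I)}(r_t^*-r_t)\le24(H+1)\Lambda b\,\delta_h+\eps\,\#S(I).
\]
\end{lemma}

\begin{proof}
Assume $S(I)$ is nonempty, and let $d=a^*-o(I)$. Then $d\le\delta_0$ if $h=0$, and $d\le\delta_{h-1}+D_{h-1}$ otherwise. So $d\le4(H+1)\delta_h$. Let $V^*$ and $\hat V$ be the two markets' volumes over $S(I)$. All the learner's overrounds there are at most $x(I)\le a^*-\eps\le a^*(1-e^{-\Lambda})$.

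If $o(I)>1$, Lemma~\ref{lem:track} for the parent of $I$ gives $\ex(p^*,\hat p)\le d/a^*$ at the start of $S(I)$. Apply Lemma~\ref{lem:catch} with $k=1$ and $\phi=d/a^*$. Its hypothesis holds in step 1 because $o(I)=a^*(1-\phi)$, and in step 2 because volume $b\Lambda$ has already traded. So $V^*-\hat V\le bd/a^*$.

If $o(I)=1$, then $d=a^*-1$. Lemma~\ref{lem:catch} with $k=e^\Lambda$ and $\phi=1$ gives $V^*-\hat V\le2b\Lambda$.

In both cases $(a^*-1)(V^*-\hat V)\le2b\Lambda d$. Now
\[
 \sum_{t\in S(I)}(r_t^*-r_t)=(a^*-1)(V^*-\hat V)+\sum_{t\in S(I)}(a^*-a_t)V_t.
\]
In step 2 at depth $H$ we have $a^*-a_t=\eps$. Any other step has volume at most $b\Lambda+1\le2b\Lambda$ and has $a^*-a_t\le d$. The total is at most $6b\Lambda d+\eps\,\#S(I)$. \qed
\end{proof}

\subsection{The regret bound}

\begin{lemma}\label{lem:estimate}
In every epoch, $\sum_JP(J)\hat\ell(J)=\sum_t(1-r_t)$. Conditionally on earlier epochs,
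\begin{align*}
 \EE\hat\ell(J^*)&\le\sum_t(1-r_t^*)+\eps L+24(A-1)(H+1)^2\Lambda b,\\
 \EE\sum_JP(J)\hat\ell(J)^2&\le(H+1)^3L^2.
\end{align*}
Here $J$ ranges over leaves and $t$ over the periods of the epoch.
\end{lemma}

\begin{proof}
The identity follows by exchanging sums.

Put $M_I=\ones[J(I)\supseteq J^*]/P(J(I))$, which has mean one. Fix a period $t$, and let $I_0\supset\dots\supset I_H$ be the blocks containing it. Let $\mathcal G_h$ be generated by the cells of $I_0,\dots,I_h$ and of all blocks that end before $I_h$ begins. Then $M_{I_h}$ is a martingale for $(\mathcal G_h)$. The event $t\in S(I_h)$ belongs to $\mathcal G_h$, since the procedure consults no other cell before it is decided. Exactly one of these events occurs, so optional stopping gives
\[
 \EE\sum_IM_I\,\ones[t\in S(I)]=1.
\]
Apply Lemma~\ref{lem:block} to each term of $\hat\ell(J^*)$. The $r_t^*$ are deterministic, and the $\delta_h$ sum to $(H+1)(A-1)$ over all blocks. This proves the first inequality.

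For a cell $J$ of depth $h$, let $n(J)$ count the blocks assigned to it. Each has $2^{-h}L$ periods, so by Cauchy--Schwarz
\[
 \sum_{\text{leaves }J}P(J)\hat\ell(J)^2\le(H+1)\sum_{h=0}^H4^{-h}L^2\sum_{J\text{ of depth }h}\frac{n(J)^2}{P(J)}.
\]
Take two blocks of depth $h$, possibly equal, whose smallest common block has depth $j$. Both are assigned $J$ with probability $P(J)^2/P(J_j)$, where $J_j$ is the cell of depth $j$ containing $J$. The pair therefore contributes $\sum_JP(J)/P(J_j)=2^j$ to the expected inner sum. There are at most $2^{2h-j}$ such ordered pairs, so that expectation is at most $(h+1)4^h$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n\ge2$ and $1\le b\le T$. On every fixed sequence of traders with total budget at most one per period, this market maker has regret at most
\[
 O\bigl(b^{1/3}T^{2/3}\log^3(2T/b)\bigr)+b\log n,
\]
with a constant depending only on $A$. It uses only the volume of each period, and never loses more than $b\log n$.
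\end{theorem}

\begin{proof}
For nonnegative losses, exponential weights satisfies the standard inequality
\[
 \sum_{\text{epochs}}\Bigl(\sum_JP(J)\hat\ell(J)-\hat\ell(J^*)\Bigr)
 \le\frac{H\log2}\eta+\frac\eta2\sum_{\text{epochs}}\sum_JP(J)\hat\ell(J)^2.
\]
Taking expectations and using Lemma~\ref{lem:estimate},
\[
 \sum_tr_t^*-\EE\sum_tr_t\le2(H+1)^2L\sqrt N+\eps LN+24(A-1)(H+1)^2\Lambda bN.
\]
We have $2^H=\Theta((T/b)^{1/3})$, $N=O(T/L)$ and $\Lambda=O(H)$. Each of $L\sqrt N$, $\eps LN$ and $bN$ is therefore $O(b^{1/3}T^{2/3})$.

An overround below $1+\eps$ earns at most $\eps T$ in fees. Any other can be rounded down to the right endpoint of a leaf. Rounding down does not reduce volume, so it loses at most $\eps T$ in fees. Finally, \eqref{eq:fees} converts fee income into guaranteed profit and bounds the loss. \qed
\end{proof}

\section{Conclusion and future work}

For the overround LMSR with a fixed number $n\ge3$ of outcomes and the traders considered here, learning the overround costs $b^{1/3}T^{2/3}$ up to logarithmic factors. When $b$ is much smaller than $T$, this far exceeds the worst-case loss $b\log n$ usually regarded as the price of liquidity.

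Our lower bound uses a third outcome to hide customers' values, and we do not know whether the factor $b^{1/3}$ is needed with two. For $b<T^{1/4}\log^2T$ it uses many small traders per period, so the rate with a single trader is open in that range. It also concerns market makers that control only the overround, and those that can reset individual prices may do better. The upper bound relies on the LMSR update through Lemmas~\ref{lem:contract} and~\ref{lem:catch}. Which other cost functions have these properties remains to be determined.

\end{document}
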